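\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,paralist,fullpage}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{corollary}[theorem]{Corollary}

\DeclareMathOperator{\red}{red}
\DeclareMathOperator{\Round}{Round}
\DeclareMathOperator{\opt}{opt}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\Zig}{\mathcal{Z}}
\newcommand{\norm}[1]{\lVert #1\rVert}

\begin{document}

\title{Embedding time series under the Fr\'echet distance\\ into Hilbert space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We determine, up to a factor of $O(\sqrt{\log m})$, how well Euclidean
distances can represent the continuous Fr\'echet distance between univariate
time series with at most $m$ vertices. The space of all such time series has
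infinite doubling dimension for $m\ge4$. We show that it nevertheless embeds
into $\ell_2$ with distortion $O(\sqrt{m\log m})$, with no assumption on the
number of time series or on the range of their values. Every embedding into
$L_p$ with $1\le p\le2$ has distortion $\Omega(\sqrt m)$, even for time series
that need no time warping. We also give a locality-sensitive hash function with
approximation factor $O(\sqrt m)$, which is optimal. The published hash
functions have a factor linear in $m$. Both of our maps are explicit, but we do
not know how to evaluate them in time polynomial in $m$.

Keywords: time series, Fr\'echet distance, metric embeddings, signatures,
locality-sensitive hashing, clustering.
\end{abstract}

\section{Introduction}

A sensor, a patient monitor or a stock ticker produces a list of numbers, and
most tools of data analysis expect vectors. It is tempting to read the list as a
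vector. However, two recordings of one process can be far apart as vectors,
merely because the process ran at different speeds. The Fr\'echet distance
avoids this. It lets us traverse the two recordings at varying speeds, without
going back, and it reports the largest difference in value under the best such
traversal. The price is that we no longer work in a vector space.

Let $\Delta_m$ be the space of univariate time series with at most $m$ vertices
under this distance. Driemel, Krivo\v{s}ija and Sohler~\cite{DKS} initiated the
study of clustering in $\Delta_m$. They point out that a metric embedding into
an $\ell_p$-space would lead back to vectors, and that no such embedding is
known (see also~\cite{IM}). They prove two facts that limit what one can hope
for. First, $\Delta_m$ contains every bounded subset of $\ell_\infty^m$. Second,
$\Delta_m$ has infinite doubling dimension for $m\ge4$. The second fact excludes
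target spaces of finite dimension, and they read it as a sign that constant
distortion is out of reach.

We show that, as far as the distortion is concerned, the first obstacle is
essentially the only one. Time series that may be warped embed into Hilbert
space almost as well as $\ell_\infty^m$ does.

\paragraph{Our results}
All results concern univariate time series and the continuous Fr\'echet distance
$d_F$. We construct a map from $\Delta_m$ to $\ell_2$ with distortion
$O(\sqrt{m\log m})$ (Theorem~\ref{thm:embedding}). The map depends on $m$ only.
In particular, the distortion is constant for time series of constant
complexity. To our knowledge, no bound in terms of $m$ alone has been published.
It follows that any $n$ time series can be represented in $\RR^{O(\log n)}$ with
distortion $O(\sqrt{m\log m})$. It also follows that clustering with centers of
complexity $\ell$ reduces to Euclidean clustering with a loss of
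$O(\sqrt{\ell\log\ell})$, for any number of clusters
(Corollary~\ref{cor:finite}).

At a single scale we lose no logarithm. For every $\delta>0$ we give a random
hash function under which time series at distance more than $\delta$ never
collide, while $\tau$ and $\tau'$ are separated with probability
$O(\sqrt m\, d_F(\tau,\tau')/\delta)$ (Theorem~\ref{thm:hash}).

A classical argument for $\ell_\infty^m$ shows that the hash function is optimal
up to a constant, and that every embedding into $L_p$, $1\le p\le2$, has
distortion at least $\sqrt{m/2}$ (Theorem~\ref{thm:lower}). We leave open
whether the factor $\sqrt{\log m}$ is needed. We also leave open whether our
maps can be evaluated in polynomial time. The direct method enumerates
$2^{O(m)}$ outcomes per scale. For a given finite set of time series, an
embedding with the stated distortion can be computed in polynomial time.

\paragraph{Challenge and ideas}
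There are two difficulties.
\begin{compactenum}[(A)]
\item Lack of coordinates. An arbitrarily small perturbation can create new
extrema, so the $i$th extremum is not a continuous function of the time series.
We can remove small features by taking a signature~\cite{DKS}, but this moves
the discontinuity to the threshold. With a random threshold, each of the $m$
features has its own chance to cross it, and this leads to a loss of $m$.
\item Unboundedly many scales. The usual way to combine maps for single scales
loses a factor that grows with the number of scales or the number of points.
Here both are infinite.
\end{compactenum}

For (A) we introduce \emph{randomized signatures} (Algorithm~\ref{alg:sig}).
Every maximum is lowered and every minimum is raised, and the new values are
rounded independently. We record the path of a point that moves only when one of
these values forces it to. The amount by which a vertex is moved depends on its
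\emph{lifetime} in the hierarchy of signatures. It is chosen so that short-lived
vertices have no influence and ties between vertices do not matter. The
distribution of the result is then a continuous function of the time series.
Since the roundings are independent, the changes caused by different vertices
add up in squares when measured in the Hellinger distance. This is where
$\sqrt m$ comes from.

For (B) we erase, at scale $r$, the value of every vertex whose two edges are
much longer than $mr$. Each vertex then counts at $O(\log m)$ scales only. A
second, deterministic map recovers the erased values. It uses that there are at
most $m$ lifetimes. Most thresholds far above $mr$ are therefore far from all of
them, and at such thresholds the signature does provide coordinates.

\paragraph{Related work}
Clustering under the Fr\'echet distance has been extended to curves in higher
dimensions by methods that work directly with curves~\cite{BDR,CH}. The
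embeddings in~\cite{DK,PR,MRSS} reduce the dimension of the ambient space, so
their images are again curves. For the discrete Fr\'echet distance,
Indyk~\cite{Indyk} searches for near neighbors with the help of product metrics,
and Driemel and Silvestri~\cite{DS} give locality-sensitive hash functions with
an approximation factor linear in the complexity. Driemel and Psarros~\cite{DP}
obtain a linear factor for time series under the continuous distance. These hash
functions, unlike ours, are fast to evaluate. Near neighbors of time series can
be found within a constant factor by data structures whose cost is exponential
in the complexity of the query~\cite{DP,BDNP}.

Several of our tools come from elsewhere. The use of the Hellinger distance and
of $\sin^2$-weights to round $m$ coordinates with a loss of $\sqrt m$ goes back
to Raz~\cite{Raz} and to Kindler, O'Donnell, Rao and Wigderson~\cite{KORW}.
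Naor~\cite{Naor} proved the analogue of Theorem~\ref{thm:hash} for
$\ell_\infty^m$. Turning distributions into hash values is known as correlated
sampling; see Kleinberg and Tardos~\cite{KT}. Embeddings of flat tori also
combine smoothed maps over many scales~\cite{HR,ART}, and the bound
in~\cite{ART} has the same form as ours. Our lifetimes are the persistences of
the extrema, and their stability is a special case of~\cite{CEH}. Bate and
Garcia Pulido~\cite{BG} embed persistence diagrams of bounded size into Hilbert
space. A diagram forgets the order of the extrema, so it does not determine the
Fr\'echet distance. The point that moves only when forced is the play operator
from the theory of hysteresis~\cite{KP}. Its deterministic form corresponds to
the truncated smoothing used by van der Horst and Ophelders~\cite{HO}.

\section{Preliminaries}

A time series with $m$ vertices is a function $\tau:[0,1]\to\RR$ that
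interpolates $m$ given values linearly. The Fr\'echet distance is
\[ d_F(\tau,\tau')=\inf_f\ \max_{t\in[0,1]}|\tau(f(t))-\tau'(t)|, \]
where $f$ ranges over the increasing bijections of $[0,1]$. The infimum stays
the same if either curve may pause. We identify time series at distance zero and
assume $m\ge2$.

It is convenient to remove the endpoints. The \emph{extended curve} of a finite
sequence $u$ of reals rises from $-\infty$ to the first entry, visits the
entries in order along straight edges, and then rises to $+\infty$. We write
$\red(u)$ for the sequence of its turning points. For $k\ge0$ let
\[ \Zig_k=\{x\in\RR^{2k} : x_1\ge x_2\le x_3\ge\dots\ge x_{2k}\}. \]
This set is convex, and we call its elements \emph{zigzags}. Entries of odd
index are \emph{peaks} and entries of even index are \emph{valleys}. We add the
\emph{sentinels} $x_0=-\infty$ and $x_{2k+1}=+\infty$, which do not count as
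entries. An \emph{edge} is a pair of consecutive indices $i,i+1$, and its length
is $|x_i-x_{i+1}|$. A zigzag is \emph{reduced} if no edge has length zero. Every
$\red(u)$ is a reduced zigzag, possibly the empty zigzag $\varnothing$.

For reduced zigzags $y,y'$, let $d(y,y')$ be the Fr\'echet distance of their
extended curves, parametrized over $\RR$. It satisfies the triangle inequality.
Matching edge by edge shows that
\begin{equation}\label{eq:edgewise}
d(\red(x),\red(x'))\le\norm{x-x'}_\infty\qquad\text{for }x,x'\in\Zig_k .
\end{equation}
There is a converse.

\begin{observation}\label{obs:lift}
Let $y,y'$ be reduced zigzags with $k$ entries in total, and let
$d(y,y')<\delta$. There are $x,x'\in\Zig_k$ with $\red(x)=y$, $\red(x')=y'$ and
$\norm{x-x'}_\infty\le\delta$.
\end{observation}
\begin{proof}
Take a matching of cost at most $\delta$. List the $k$ turning points in the
order of the matching, each with its partner. This gives $u,u'\in\RR^k$ with
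$\red(u)=y$, $\red(u')=y'$ and $\norm{u-u'}_\infty\le\delta$. Put $x_{2i-1}=u_i$
and $x_{2i}=\min(u_i,u_{i+1})$, where $u_{k+1}=+\infty$, and define $x'$
likewise.
\end{proof}

For $\tau\in\Delta_m$, let $\widehat\tau$ be the result of applying $\red$ to
its sequence of vertices. It has at most $m$ entries.

\begin{lemma}\label{lem:ends}
Let $\rho=\max\{d(\widehat\tau,\widehat\tau'),\,|\tau(0)-\tau'(0)|,\,
|\tau(1)-\tau'(1)|\}$. Then $\rho\le d_F(\tau,\tau')\le3\rho$.
\end{lemma}
\begin{proof}
For the first inequality, extend a matching of $\tau$ and $\tau'$ to the
infinite edges by translation. For the second, let $\delta>\rho$. Parametrize
the extended curves as $\gamma,\gamma':\RR\to\RR$ with
$|\gamma-\gamma'|\le\delta$. Let $[a,b]$ and $[a',b']$ be the intervals on which
they trace $\tau$ and $\tau'$. Outside of its interval, let each time series
wait at the respective endpoint. We claim that the resulting traversal has cost
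at most $3\delta$.

This is clear at times that lie in both intervals. By symmetry it remains to
consider a time $t<a$. If also $t<a'$, the distance is
$|\tau(0)-\tau'(0)|\le\delta$. Otherwise $\tau'$ is at $\gamma'(t')$ for
$t'=\min(t,b')\in[a',a]$. Since $\gamma$ rises until time $a$,
\[ \tau(0)\ge\gamma(t')\ge\gamma(a')\ge\tau'(0)-\delta\ge\tau(0)-2\delta . \]
Hence $|\gamma'(t')-\tau(0)|\le3\delta$.
\end{proof}

For a random variable $X$ with values in a countable set, let $\psi(X)$ be the
unit vector with coordinates $\sqrt{\Pr[X=a]}$. The \emph{Hellinger distance} is
$H(X,X')=\norm{\psi(X)-\psi(X')}_2$. For an integer $j$ and $0\le\alpha<1$, let
$\Round(j+\alpha)$ be equal to $j$ with probability $\cos^2(\pi\alpha/2)$ and to
$j+1$ otherwise.

\begin{observation}\label{obs:hell}
\mbox{}
\begin{compactenum}[(i)]
\item $H(\Round(u),\Round(u'))\le\frac{\pi}{2}|u-u'|$.
\item If $X$ and $X'$ each have independent components, then
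$H(X,X')^2\le\sum_iH(X_i,X_i')^2$.
\item $H(f(X),f(X'))\le H(X,X')$ for every function $f$.
\item The total variation distance is at most $H$. If the supports are disjoint,
then $H=\sqrt2$.
\end{compactenum}
\end{observation}
\begin{proof}
The vector $\psi(\Round(u))$ moves along quarter circles at speed $\pi/2$, which
gives (i). For (ii), use $H^2=2-2\langle\psi(X),\psi(X')\rangle$ and
$1-\prod_ia_i\le\sum_i(1-a_i)$ for $a_i\in[0,1]$. The inequalities in (iii) and
(iv) follow from the Cauchy--Schwarz inequality.
\end{proof}

\subsection{Problem statement}

A map $\Phi$ from $\Delta_m$ to a normed space has \emph{distortion} at most $A$
if there is a $c>0$ such that
\[ c\,d_F(\tau,\tau')\le\norm{\Phi(\tau)-\Phi(\tau')}\le cA\,d_F(\tau,\tau')
\qquad\text{for all }\tau,\tau'\in\Delta_m. \]
We ask for the least distortion of a map from $\Delta_m$ to $\ell_2$.

\section{On lifetimes of vertices}

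The signatures of a time series arise by repeatedly contracting a shortest
edge~\cite[Section~7]{DKS}. We will move curves continuously, so we cannot
assume general position and have to follow this process through ties.

Let $x$ be a non-empty zigzag. Take a shortest edge, with peak $a$ and valley
$b$. Let $a'$ be the other neighbor of $b$ and let $b'$ be the other neighbor of
$a$. These may be sentinels. Since the edge is shortest, $x_{a'}\ge x_a$ and
$x_{b'}\le x_b$. To \emph{contract} the edge we delete $a$ and $b$. We say that
$a$ is \emph{absorbed} by $a'$ and that $b$ is absorbed by $b'$. The result is a
zigzag, and its new edge is at least as long as each of the three edges that it
replaces.

\begin{definition}
A \emph{schedule} of $x$ is a sequence of contractions that ends with the empty
zigzag. The \emph{lifetime} $p_i$ of entry $i$ is the length of the edge with
which it is deleted. For $t\ge0$, the \emph{signature} $\sigma_t(x)$ is the
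sequence of the values $x_i$ with $p_i>t$. The \emph{gap} $g_t(x)$ is the
distance from $t$ to the set that consists of $0$ and all lifetimes.
\end{definition}

The contracted lengths do not decrease along a schedule. Thus $\sigma_t(x)$ is
the zigzag that is left after all contractions of length at most $t$. It plays
the role of the $(t/2)$-signature of~\cite{DKS}. Contracting an edge of length
zero does not change the extended curve, so $\sigma_0(x)=\red(x)$.

\subsection{Useful properties of lifetimes}

\begin{observation}\label{obs:edges}
At any stage of a schedule, a remaining entry $i$ has an edge of length at most
$p_i$, and an edge of finite length $\lambda$ has an endpoint of lifetime at
most $\lambda$.
\end{observation}
\begin{proof}
The two edges at an entry only get longer until the entry is deleted. As long as
an edge is present, no longer edge is contracted.
\end{proof}

\begin{lemma}\label{lem:ties}
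Any two schedules of $x$ are joined by a chain of schedules in which consecutive
ones either give the same lifetime to every entry, or differ by exchanging the
lifetimes of two entries $a,a'$. In the latter case $x_a=x_{a'}$, and in one of
the two schedules $a$ is absorbed by $a'$. The list of contracted lengths and
the signatures $\sigma_t(x)$ do not depend on the schedule.
\end{lemma}
\begin{proof}
We use downward induction on the length of the common beginning of the two
schedules $S,S'$. Suppose that they first differ by contracting $e$ and $e'$,
respectively. Both edges are shortest.

If $e$ and $e'$ are disjoint, then each is still a shortest edge after the other
has been contracted. So there are schedules $T$ and $T'$ that continue with
$e,e'$ and with $e',e$, and that agree afterwards. They give the same lifetimes.
Induction applies to $S,T$ and to $T',S'$.

Otherwise $e=ab$ and $e'=ba'$ share an entry, and $x_a=x_{a'}$. Contracting $e$
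lets $a'$ absorb $a$. Contracting $e'$ leaves the same sequence of values, with
$a$ in the place of $a'$. Let $T'$ contract $e'$ and then copy $S$, with $a$ in
the role of $a'$. Then $S$ and $T'$ differ by an exchange as claimed, and
induction applies to $T',S'$.

Neither kind of step changes the contracted lengths or the signatures.
\end{proof}

Every schedule begins by reducing $x$. Hence the positive lifetimes (as a
multiset), the signatures and the gaps depend only on $\red(x)$.

For $x,x'\in\Zig_k$ and $\theta\in[0,1]$ we write
$x^\theta=(1-\theta)x+\theta x'$. A fixed list of pairs of indices is a schedule
on a subset of $\Zig_k$ that is defined by non-strict linear inequalities, and
there are finitely many such lists. So we can cut $[0,1]$ into finitely many
closed intervals, which we call \emph{pieces}, such that on each piece one
schedule is valid for all $x^\theta$. On a piece, all lifetimes and all finite
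edge lengths are affine in $\theta$, with slopes of absolute value at most
$2\norm{x-x'}_\infty$. By cutting further, we can ensure that none of them
crosses any of finitely many given values inside a piece.

\begin{lemma}\label{lem:stable}
Let $y,y'$ be reduced zigzags and let $g_t(y)>2d(y,y')$. Then $\sigma_t(y)$ and
$\sigma_t(y')$ have the same number of entries, and
$\norm{\sigma_t(y)-\sigma_t(y')}_\infty\le d(y,y')$.
\end{lemma}
\begin{proof}
Choose $\delta$ with $d(y,y')<\delta<g_t(y)/2$ and take $x,x'$ from
Observation~\ref{obs:lift}. The function $\theta\mapsto g_t(x^\theta)$ is
$2\delta$-Lipschitz on every piece, and hence on $[0,1]$. So it stays positive.
Therefore, on each piece, $\sigma_t(x^\theta)$ consists of a fixed set of
coordinates of $x^\theta$. By Lemma~\ref{lem:ties}, adjacent pieces give the
same signature at their common endpoint. Adding up over the pieces bounds the
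total change by $\delta$. Now let $\delta$ tend to $d(y,y')$.
\end{proof}

\section{Randomized signatures}

\begin{algorithm}[h]
\caption{Computing a randomized signature}\label{alg:sig}
\KwData{zigzag $x\in\Zig_k$, scale $r>0$}
\KwResult{random reduced zigzag $Y_r(x)$ with entries in $r\mathbb Z$}
Fix a schedule of $x$ and put $c_i=\max(2r,\,4r-p_i)$ for every entry $i$\;
Draw independent \emph{targets}: $z_i=r\Round((x_i-c_i)/r)$ for a peak, and
$z_i=r\Round((x_i+c_i)/r)$ for a valley\;
Put $w_0=-\infty$. For $i=1,\dots,2k$, put $w_i=\max(w_{i-1},z_i)$ for a peak,
and $w_i=\min(w_{i-1},z_i)$ for a valley\;
Return $\red(w_1,\dots,w_{2k})$\;
\end{algorithm}

We think of $w_i$ as the position of a \emph{follower}. The last two lines of
Algorithm~\ref{alg:sig} make sense for any real vector $z$ of even length, and
we denote their result by $F(z)$. The algorithm commutes with scaling, so we
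take $r=1$ in all proofs of this section.

\begin{lemma}\label{lem:close}
Every outcome satisfies $d(\red(x),Y_r(x))\le5r$.
\end{lemma}
\begin{proof}
We have $w\in\Zig_k$ and $|z_i-x_i|\le5$. We show $|w_i-x_i|\le5$ by induction.
For a peak, $w_i\ge z_i\ge x_i-5$, and both $z_i$ and $w_{i-1}$ are at most
$x_i+5$, because $x_{i-1}\le x_i$. Valleys are symmetric. Now
apply~\eqref{eq:edgewise}.
\end{proof}

Next we show that the targets of short-lived entries can be merged into those of
the entries that absorb them. Let $r=1$. A stage of a schedule is
\emph{suitable} if all earlier contractions have length at most $2$ and all
later ones have length at least $2$. The \emph{family} of an entry $v$ that
remains at this stage consists of $v$ and the entries that $v$ has absorbed so
far, directly or indirectly. Entries that end up in a sentinel belong to no
family. For a vector $z$, let $z^*_v$ be the maximum of $z$ over the family if
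$v$ is a peak, and the minimum if $v$ is a valley. We call $z$ \emph{inward} if
$z_i\le x_i-1$ for all peaks and $z_i\ge x_i+1$ for all valleys.

\begin{lemma}\label{lem:merge}
Let $r=1$ and fix a suitable stage.
\begin{compactenum}[(i)]
\item Every inward vector $z$ satisfies $F(z)=F(z^*)$.
\item The targets drawn by Algorithm~\ref{alg:sig} are inward and satisfy
$|z^*_v-x_v|<3$. The value $z_v^*$ does not change if the entries of lifetime at
most $1$ are dropped from the family.
\end{compactenum}
\end{lemma}
\begin{proof}
(i) Give the sentinels the targets $-\infty$ and $+\infty$. Consider one
contraction of length at most $2$, with peak $a$ and valley $b$. We have
$z_a\le x_a-1\le x_b+1\le z_b$. So at most one of the operations
$\max(\cdot,z_a)$ and $\min(\cdot,z_b)$ moves the follower, and the move is the
same in either order. We may therefore swap them. After the swap,
$\max(\cdot,z_a)$ is next to $\max(\cdot,z_{a'})$. Together they trace the same
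path as one operation with target $\max(z_a,z_{a'})$. In the same way we combine
the targets of $b$ and $b'$. Since $x_a\le x_{a'}$ and $x_b\ge x_{b'}$, the new
vector is inward for the contracted zigzag. We repeat this until we reach the
given stage.

(ii) Since $c_i\ge2$ and rounding moves a number by less than $1$, the targets
are inward. Let $v$ be a remaining peak. Then $p_v\ge2$ and $c_v=2$, so
$x_v-3<z_v\le z_v^*\le x_v-1$. If $i$ is in the family of $v$ and $p_i\le1$,
then $c_i\ge3$ and $x_i\le x_v$. Hence
$z_i\le\lceil x_v-3\rceil\le\lfloor x_v-2\rfloor\le z_v$. Valleys are symmetric.
\end{proof}

\begin{lemma}\label{lem:welldefined}
The distribution of $Y_r(x)$ depends only on $r$ and $\red(x)$.
\end{lemma}
\begin{proof}
We first show that the schedule does not matter. By Lemma~\ref{lem:ties} it
suffices to compare a schedule $S$, in which $a$ is absorbed by $a'$ and
$x_a=x_{a'}$, with a schedule in which the lifetimes of $a$ and $a'$ are
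exchanged. In $S$ we have $p_a\le p_{a'}$. If $p_a\ge2$, then $c_a=c_{a'}=2$ and
nothing changes. Otherwise the targets for the second schedule are distributed
as those for $S$ with the coordinates $a$ and $a'$ exchanged. This exchange
keeps a vector inward. At a suitable stage of $S$, the entries $a$ and $a'$
belong to the same family or both to none. So the exchange does not change
$z^*$, and by Lemma~\ref{lem:merge}(i) it does not change $F(z)$.

A schedule of $x$ consists of contractions of length zero followed by a schedule
of $\red(x)$. The families of $x$ and of $\red(x)$ differ only in entries of
lifetime zero. By Lemma~\ref{lem:merge}, these have no effect.
\end{proof}

Fix a parameter $R\in[1,\infty]$. The \emph{masked signature} $W_r(x)$ is
obtained from $Y_r(x)$ by replacing with the symbol $*$ every entry whose two
edges are both longer than $Rr$. For $R=\infty$ nothing is masked. Let $N_r(x)$
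be the number of entries of $x$ with lifetime in $(r,(R+6)r]$. The next lemma is
the central estimate.

\begin{lemma}\label{lem:hellinger}
For all $x,x'\in\Zig_k$ and $r>0$,
\[ r^2\,H(W_r(x),W_r(x'))^2\le
67\,\norm{x-x'}_\infty^2\int_0^1N_r(x^\theta)\,d\theta . \]
\end{lemma}
\begin{proof}
Cut $[0,1]$ into pieces inside which no lifetime crosses $1$, $2$ or $R+6$. In
the interior of a piece, $N_1(x^\theta)$ has a constant value $N$. It suffices
to prove
\begin{equation}\label{eq:piece}
H(W_1(x),W_1(x'))\le\sqrt{67N}\,\norm{x-x'}_\infty
\end{equation}
when $x$ and $x'$ are the two ends of one piece. The lemma then follows by
adding up over the pieces and applying the Cauchy--Schwarz inequality. By
Lemma~\ref{lem:welldefined} we may use the schedule of the piece at both ends.

Stop this schedule after the contractions that have length at most $2$ at the
midpoint of the piece. This stage is suitable for both $x$ and $x'$, and the
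families are the same. Call an entry \emph{middle} if its lifetime at the
midpoint lies in $(1,R+6]$. Call it \emph{active} if it is middle, or if at this
stage it is a neighbor of a middle entry. There are at most $3N$ active entries.
We claim that the masked signature is a function of the active targets, and that
this function is the same for $x$ and $x'$.

By Lemma~\ref{lem:merge} the algorithm returns $F(z^*)$, and for an active
remaining entry $v$ the value $z_v^*$ is the maximum or minimum of a fixed set
of active targets. Now let $v$ be a remaining entry that is not active, say a
peak. Then $v$ has lifetime at least $R+6$, and so has each neighbor that is not
a sentinel. By Observation~\ref{obs:edges}, both edges at $v$ have length at
least $R+6$. By Lemma~\ref{lem:merge}(ii), $z_v^*$ exceeds the merged targets of
both neighbors by more than $R$.

Before $v$, the follower is at or below the target of the left neighbor. It
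therefore rises by more than $R$ to $z_v^*$, and then it falls by more than $R$
to the target of the right neighbor. So $z_v^*$ is a masked entry of the output,
and no other position of the follower depends on it. If we increase $z^*_v$, the
masked signature stays the same. Valleys are symmetric. We may thus replace the
merged targets of the inactive peaks by $M$ and those of the inactive valleys by
$-M$, one at a time, where $M$ exceeds the absolute value of every target that
can occur for $x$ or $x'$. This proves the claim.

Between the ends of the piece, $x_i\pm c_i$ changes by at most
$3\norm{x-x'}_\infty$. By Observation~\ref{obs:hell}(i)--(iii), the square of
the left-hand side of~\eqref{eq:piece} is at most
$3N(3\pi/2)^2\norm{x-x'}_\infty^2\le67N\norm{x-x'}_\infty^2$.
\end{proof}

\section{Locality-sensitive hashing}

\begin{theorem}\label{thm:hash}
For all $m\ge2$ and $\delta>0$ there is a random function $h$ from $\Delta_m$ to
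a countable set such that for all $\tau,\tau'\in\Delta_m$,
\begin{compactenum}[(i)]
\item $h(\tau)=h(\tau')$ implies $d_F(\tau,\tau')\le\delta$, and
\item $\Pr[h(\tau)\ne h(\tau')]\le1020\sqrt m\;d_F(\tau,\tau')/\delta$.
\end{compactenum}
\end{theorem}
\begin{proof}
Let $r=\delta/30$. Let $\mu_\tau$ be the distribution of the triple
$\bigl(\Round(\tau(0)/r),\Round(\tau(1)/r),Y_r(\widehat\tau)\bigr)$ with
independent components. Its support has at most $2^{m+2}$ elements. Draw an
independent exponential variable $E_a$ of mean $1$ for each of the countably
many triples $a$. Let $h(\tau)$ be the element $a$ of the support that minimizes
$E_a/\mu_\tau(a)$.

If $h(\tau)=h(\tau')$, then corresponding endpoints differ by at most $2r$, and
$d(\widehat\tau,\widehat\tau')\le10r$ by Lemma~\ref{lem:close}. So (i) follows
from Lemma~\ref{lem:ends}.

For (ii), write $\mu=\mu_\tau$ and $\nu=\mu_{\tau'}$, and let $\eta$ be their
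total variation distance. We apply Observation~\ref{obs:lift}, where $k\le2m$,
and Lemma~\ref{lem:hellinger} with $R=\infty$ and $N_r\le4m$. With
Observation~\ref{obs:hell} this gives
\[ \eta\le\sqrt{\pi^2/2+268m}\;d_F(\tau,\tau')/r
\le17\sqrt m\;d_F(\tau,\tau')/r . \]
For $a$ in both supports,
\[ \Pr[h(\tau)=h(\tau')=a]
=\Bigl(\sum_b\max\Bigl\{\frac{\mu(b)}{\mu(a)},\frac{\nu(b)}{\nu(a)}\Bigr\}\Bigr)^{-1}
\ge\frac{\min\{\mu(a),\nu(a)\}}{1+\eta}. \]
Summing over $a$ shows that the collision probability is at least
$(1-\eta)/(1+\eta)\ge1-2\eta$.
\end{proof}

\section{Embedding into Hilbert space}

From now on let $R=48000m$. We define two maps $\Psi$ and $G$ on zigzags. We
bound how much each can expand a distance, and then we show that for every pair
of zigzags one of them retains a constant fraction of the distance.

\subsection{Combining the scales}

Let $e_\varnothing$ be the unit vector that belongs to the empty zigzag. Let $r$
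range over the integer powers of $2$ and put
\[ \Psi(x)=\bigoplus_r\ r\,\bigl(\psi(W_r(x))-e_\varnothing\bigr). \]
If no lifetime exceeds $2r$, then $W_r(x)=\varnothing$ by
Lemma~\ref{lem:merge}, and the summand vanishes. The other summands have norm at
most $\sqrt2\,r$. So $\Psi(x)$ is a square-summable sequence.

\begin{lemma}\label{lem:psi}
Reduced zigzags $y,y'$ with at most $m$ entries each satisfy
\[ \norm{\Psi(y)-\Psi(y')}^2\le268\,m\,\lceil\log_2(R+6)\rceil\;d(y,y')^2 . \]
\end{lemma}
\begin{proof}
Take $x,x'\in\Zig_k$ with $k\le2m$ from Observation~\ref{obs:lift}. Each of the
at most $4m$ entries of $x^\theta$ is counted in $N_r(x^\theta)$ for at most
$\lceil\log_2(R+6)\rceil$ scales. Now sum Lemma~\ref{lem:hellinger} over $r$.
\end{proof}

\subsection{Recovering the masked entries}

We need a way to record a value $u$ that fades out as a parameter $g$ tends to
zero. Let $\varphi(u,0)=0$, and for $g>0$ let $\varphi(u,g)\in L_2(\RR)$ be the
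tent function $s\mapsto g^{-1/2}\max(0,g-|s-u|)$.

\begin{lemma}\label{lem:tent}
For all $u,u'\in\RR$ and $g,g'\ge0$,
\[ \tfrac14\min(|u-u'|,\,g/2)\le\norm{\varphi(u,g)-\varphi(u',g')}
\le\sqrt2\,\bigl(|u-u'|+|g-g'|\bigr). \]
\end{lemma}
\begin{proof}
Both partial derivatives of the tent are bounded by $g^{-1/2}$ in absolute value
and vanish outside an interval of length $2g$. This gives the upper bound. Let
$E$ be the norm in the statement. Since $\norm{\varphi(u,g)}=\sqrt{2/3}\,g$, we
have $|g-g'|\le\sqrt{3/2}\,E$. The upper bound then gives
$\norm{\varphi(u,g)-\varphi(u',g)}\le(1+\sqrt3)E$. Suppose that $u\le u'$ and
$g>0$. On $[u-g/2,u]$ these two tents differ by at least
$g^{-1/2}\min(u'-u,g/2)$. So their distance is at least $\min(u'-u,g/2)/\sqrt2$.
Finally, $\sqrt2(1+\sqrt3)<4$. The case $u>u'$ is symmetric.
\end{proof}

Let $t>0$, and let $q,j$ be integers with $1\le j\le2q$. If $\sigma_t(x)$ does
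not have exactly $2q$ entries, put $G_{t,q,j}(x)=0$. Otherwise let $u$ be the
value of its $j$th entry, let $\lambda$ be the length of the shorter edge of
$\sigma_t(x)$ at this entry, and put
\[ G_{t,q,j}(x)=\varphi\bigl(u,\ \min\{g_t(x),\,\max(0,3t-\lambda)\}\bigr). \]
Let $G(x)$ be the collection of all these components. It depends only on
$\red(x)$. We use the Hilbert norm
\[ \norm{G(x)}^2=\int_0^\infty\sum_{q,j}\norm{G_{t,q,j}(x)}^2\,\frac{dt}{t}. \]
Since $G(\varnothing)=0$, the next lemma also shows that this norm is finite.

\begin{lemma}\label{lem:G}
Let $y,y'$ be reduced zigzags with at most $m$ entries each. Then
\begin{compactenum}[(i)]
\item $\norm{G_{t,q,j}(y)-G_{t,q,j}(y')}\le5\,d(y,y')$ for all $t,q,j$, and
\item $\norm{G(y)-G(y')}^2\le330\,m\;d(y,y')^2$.
\end{compactenum}
\end{lemma}
\begin{proof}
Let $\delta>d(y,y')$ and take $x,x'\in\Zig_k$ with $k\le2m$ from
Observation~\ref{obs:lift}. Fix $t$. Cut $[0,1]$ into pieces inside which no
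lifetime crosses $t$ and no edge length crosses $3t$. In the interior of a
piece, $\sigma_t(x^\theta)$ consists of a fixed set of coordinates. There the
first argument of $\varphi$ is $\delta$-Lipschitz in $\theta$ and the second is
$2\delta$-Lipschitz. The set of coordinates can be different at an end of the
piece only if a lifetime equals $t$ there. In that case the gap is zero, so all
components vanish at that end and tend to zero when we approach it. By
Lemma~\ref{lem:tent}, every component is $3\sqrt2\,\delta$-Lipschitz on the
closed piece. This proves~(i).

Let $N_t'(x)$ be the number of entries with lifetime in $(t,3t)$. A component
can be non-zero only if its entry has an edge shorter than $3t$ in the
signature. By Observation~\ref{obs:edges}, that entry or one of its neighbors is
counted in $N_t'$. So at most $3N_t'(x^\theta)$ components are non-zero at
$\theta$, and they are the same throughout the interior of a piece. Adding up
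over the pieces and applying the Cauchy--Schwarz inequality gives
\[ \sum_{q,j}\norm{G_{t,q,j}(x)-G_{t,q,j}(x')}^2
\le75\,\delta^2\int_0^1N_t'(x^\theta)\,d\theta . \]
For every $\theta$ we have $\int_0^\infty N'_t(x^\theta)\,dt/t\le4m\ln3$. Since
$300\ln3<330$, integrating over $t$ proves~(ii).
\end{proof}

\subsection{Bounding the distortion}

\begin{lemma}\label{lem:lower}
Let $y,y'$ be reduced zigzags with at most $m$ entries each and let
$D=d(y,y')>0$. Then $\norm{\Psi(y)-\Psi(y')}\ge D/1500$ or
$\norm{G(y)-G(y')}\ge D/12$.
\end{lemma}
\begin{proof}
Let $r$ be the power of $2$ with $D/2000<r\le D/1000$. Note that $Rr>24mD$. If
$W_r(y)$ and $W_r(y')$ have disjoint supports, then
$\norm{\Psi(y)-\Psi(y')}\ge\sqrt2\,r\ge D/1500$.

Otherwise there are outcomes $Y$ of $Y_r(y)$ and $Y'$ of $Y_r(y')$ with the same
masked signature. They have the same number of entries, which is at most $m$.
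The same positions are masked, and the other entries agree. By
Lemma~\ref{lem:close}, $d(y,Y)$ and $d(y',Y')$ are at most $D/200$. So
$D'=d(Y,Y')$ lies between $0.99D$ and $1.01D$. Since $Y$ has at most $m/2$
distinct lifetimes,
\begin{equation}\label{eq:bad}
\text{the set }\{t>0: g_t(Y)\le3D\}\text{ has measure at most }6mD .
\end{equation}
The same holds for $Y'$.

\emph{Step 1: Some masked position $i$ has $|Y_i-Y_i'|=D'=\norm{Y-Y'}_\infty$.}
By~\eqref{eq:bad} there is a $t_0<Rr$ with $g_{t_0}(Y)>3D$. We perform the
contractions of length at most $t_0$ on $Y$ and $Y'$ in parallel. We maintain
that the same positions remain in both, and that every edge of length at most
$Rr$ in either zigzag has two unmasked endpoints. This holds at the start. It
implies that such an edge has the same length in both zigzags. So a shortest
edge of length at most $t_0$ in one of them is also a shortest edge in the
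other. The invariant is preserved, because a new edge is at least as long as the
edges that it replaces.

Thus $\sigma_{t_0}(Y)$ and $\sigma_{t_0}(Y')$ consist of the same positions, and
$Y$ and $Y'$ agree in all other positions. Lemma~\ref{lem:stable} gives
$\norm{Y-Y'}_\infty\le D'$, and~\eqref{eq:edgewise} gives the reverse
inequality. A position $i$ at which the norm is attained must be masked.

Fix schedules of $Y$ and $Y'$, and let $p$ be the smaller of the two lifetimes
of $i$. By symmetry we may assume that it is the lifetime in $Y$. Since $i$ is
masked, Observation~\ref{obs:edges} gives $p>Rr>24mD$. Let
\[ T=\{t\in[p/2,p): g_t(Y)>3D\}. \]
By~\eqref{eq:bad}, $T$ has measure at least $p/4$. Hence $\int_Tdt/t\ge1/4$.

\emph{Step 2: For $t\in T$, the signatures $\sigma_t(Y)$ and $\sigma_t(Y')$ have
the same number $2q$ of entries, and $i$ has the same rank $j$ in both.}
The first part is Lemma~\ref{lem:stable}. Since $t<p$, position $i$ belongs to
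both signatures. Suppose that $i$ is a peak. Consider the reduced zigzags
$P=(Y_1,\dots,Y_{i-1})$ and $P'=(Y'_1,\dots,Y'_{i-1})$. The contractions of $Y$
of length less than $p$ do not delete $i$. Those to the left of $i$ therefore
form the beginning of a schedule of $P$, and after them all edges of $P$ have
length at least $p$. It follows that $\sigma_t(P)$ is the part of $\sigma_t(Y)$
to the left of $i$. In the same way $\sigma_t(P')$ is the part of $\sigma_t(Y')$
to the left of $i$.

It also follows that every lifetime of $P$ is a lifetime of $Y$ or is at least
$p$. As $p$ is itself a lifetime of $Y$, we get $g_t(P)>3D$. On the other hand,
$d(P,P')\le D'$ by Step~1 and~\eqref{eq:edgewise}. By Lemma~\ref{lem:stable},
$\sigma_t(P)$ and $\sigma_t(P')$ have the same number of entries, as needed. If
$i$ is a valley, we use the entries to the right of $i$ instead.

\emph{Step 3: The component $G_{t,q,j}$ separates $y$ and $y'$.}
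Let $t\in T$. By Observation~\ref{obs:edges}, entry $i$ has an edge of length at
most $p\le2t$ in $\sigma_t(Y)$. So $G_{t,q,j}(Y)=\varphi(Y_i,g)$ with
$g\ge\min\{g_t(Y),t\}>3D$. By Step~2, $G_{t,q,j}(Y')=\varphi(Y_i',g')$ for some
$g'\ge0$. By Lemma~\ref{lem:tent} these two vectors have distance at least
$D'/4$. With Lemma~\ref{lem:G}(i) we obtain
\[ \norm{G_{t,q,j}(y)-G_{t,q,j}(y')}\ge\frac{0.99D}{4}-2\cdot\frac{5D}{200}
\ge\frac D6 . \]
Integrating over $T$ gives $\norm{G(y)-G(y')}^2\ge\frac14(D/6)^2$.
\end{proof}

We can now prove the main result.

\begin{theorem}\label{thm:embedding}
For every $m\ge2$, the space $\Delta_m$ of univariate time series with at most
$m$ vertices under the continuous Fr\'echet distance embeds into $\ell_2$ with
distortion $O(\sqrt{m\log m})$. The same bound holds for embeddings into $L_p$,
$1\le p<\infty$.
\end{theorem}
\begin{proof}
Let $\Phi(\tau)=\bigl(\tau(0),\tau(1),\Psi(\widehat\tau),G(\widehat\tau)\bigr)$.
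This is an element of a separable Hilbert space, which we identify with
$\ell_2$. By Lemmas~\ref{lem:ends}, \ref{lem:psi} and~\ref{lem:G},
\[ \norm{\Phi(\tau)-\Phi(\tau')}^2\le
\bigl(2+330m+268m\lceil\log_2(48000m+6)\rceil\bigr)\,d_F(\tau,\tau')^2 . \]
By Lemmas~\ref{lem:ends} and~\ref{lem:lower},
$\norm{\Phi(\tau)-\Phi(\tau')}\ge d_F(\tau,\tau')/4500$. For the last statement,
recall that independent Gaussian variables span an isometric copy of $\ell_2$ in
$L_p$.
\end{proof}

The $(k,\ell)$-median and $(k,\ell)$-center problems~\cite{DKS} ask for $k$
centers in $\Delta_\ell$ that minimize the sum, respectively the maximum, of the
distances from the input time series to their nearest centers. By a
\emph{simplification} of $\tau$ we mean an element of $\Delta_\ell$ whose
distance to $\tau$ is at most twice the least possible. One can be computed in
$O(m\log m)$ time~\cite[Section~7]{DKS}.

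\begin{corollary}\label{cor:finite}
Let $n\ge2$ time series in $\Delta_m$ with rational vertices be given.
\begin{compactenum}[(i)]
\item An embedding of these time series into Euclidean space of dimension
$O(\log n)$ with distortion $O(\sqrt{m\log m})$ can be computed in randomized
polynomial time.
\item Let $\ell\ge2$ and apply (i) to the simplifications. Suppose that $k$ of
the resulting points solve the Euclidean $k$-median (or $k$-center) problem
within a factor $\beta$ of the best choice of $k$ of these points. Then the
corresponding simplifications are an $O(\beta\sqrt{\ell\log\ell})$-approximation
for $(k,\ell)$-median (or $(k,\ell)$-center).
\end{compactenum}
\end{corollary}
\begin{proof}
(i) Compute all pairwise distances~\cite{AG}. Semidefinite programming finds a
Euclidean embedding of a finite metric whose distortion is within a factor $2$
of the optimum~\cite{LLR}, and Theorem~\ref{thm:embedding} bounds the optimum. A
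random projection to $O(\log n)$ dimensions loses another constant
factor~\cite{JL}.

(ii) Let $\opt$ be the optimal cost and let $A=O(\sqrt{\ell\log\ell})$ be the
distortion. Replacing the input by the simplifications changes the cost of any
solution by at most $2\opt$. So the simplified instance has a solution of cost
at most $3\opt$. By the triangle inequality, it has one of cost at most $6\opt$
whose centers are simplifications. The chosen centers cost at most
$6\beta A\opt$ on the simplified instance, and hence at most $(2+6\beta A)\opt$
on the input.
\end{proof}

\section{Lower bounds}

We use that every bounded subset of $\ell_\infty^m$ embeds isometrically into
$\Delta_m$~\cite[Section~8]{DKS}. In this embedding the $i$th vertex is always
matched to the $i$th vertex, so no warping takes place. The rest is the
classical cotype argument.

\begin{lemma}\label{lem:cotype}
Let $1\le p\le2$ and $L>0$. Suppose that $f:\Delta_m\to L_p$ is $A$-Lipschitz
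and that $\norm{f(\tau)-f(\tau')}\ge B$ whenever $d_F(\tau,\tau')=L$. Then
$A\ge\sqrt{m/2}\cdot B/L$.
\end{lemma}
\begin{proof}
Restrict $f$ to an isometric copy of the cube $[-L,2L]^m\subset\ell_\infty^m$.
For $0<\eta<L$, convolve it with a smooth probability density supported in
$[-\eta,\eta]^m$. On $[0,L]^m$ the result $f_\eta$ is continuously
differentiable, $A$-Lipschitz, and within $A\eta$ of $f$. On every chord of this
cube in direction $i$, the average of $\norm{\partial_if_\eta}$ is at least
$(B-2A\eta)/L$. So at some point the vectors $v_i=\partial_if_\eta$ satisfy
$\sum_i\norm{v_i}\ge m(B-2A\eta)/L$. Every signed sum of the $v_i$ is a
derivative in a direction of $\ell_\infty$-norm $1$, so it has norm at most $A$.
For random signs, the inequalities of Khintchine and Minkowski give
\[ A\ge\Bigl(\mathrm E\,\Bigl\lVert\sum_i\pm v_i\Bigr\rVert^p\Bigr)^{1/p}
\ge\frac1{\sqrt2}\Bigl(\sum_i\norm{v_i}^2\Bigr)^{1/2}
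\ge\frac1{\sqrt{2m}}\sum_i\norm{v_i}. \]
Now let $\eta$ tend to $0$.
\end{proof}

\begin{theorem}\label{thm:lower}
For $1\le p\le2$, every embedding of $\Delta_m$ into $L_p$ has distortion at
least $\sqrt{m/2}$. In Theorem~\ref{thm:hash}, the factor $1020\sqrt m$ cannot
be replaced by a number smaller than $\sqrt{m/8}$.
\end{theorem}
\begin{proof}
The first statement is immediate from Lemma~\ref{lem:cotype}. For the second,
let $h$ be such a hash function with factor $\beta$. Let $f(\tau)$ be the
indicator of $h(\tau)=a$, viewed as a function of the random choices and of $a$.
In $L_1$ we have $\norm{f(\tau)-f(\tau')}=2\Pr[h(\tau)\ne h(\tau')]$. Now apply
Lemma~\ref{lem:cotype} with $A=2\beta/\delta$, $L=2\delta$ and $B=2$.
\end{proof}

\end{document}
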